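\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\br}{\textsf{BR}}
\newcommand{\dls}{\textsf{DLS}}
\newcommand{\pa}{\textsf{PA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{The Limit of Chains and Blocks for Deterministic $k$-SAT:\\ An Optimal Recurrence and a Barrier at $1.327$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the choice of blocks can improve the chain-and-block framework of Liu and of Cui, Liu and Yu for deterministic $k$-SAT. We allow blocks of any shape with up to $\delta n$ variables, for a small constant $\delta$, and we charge the subroutines as the framework does. For every $k\ge4$ we determine the optimal recurrence for the exponential base, by giving a polynomial-time block construction and a matching family of unsatisfiable formulas. The optimal bases for $k=4,5,6$ round to $1.49812$, $1.59932$ and $1.66641$. For $3$-SAT, where the framework gives $1.32736$, no choice of blocks reaches $1.327$ when the arbitrary choices of the branching algorithm are made in the worst way. If the local search may use any covering code, the base for $3$-SAT still exceeds $1.316$, and hence that of PPSZ. For large $k$, the gain over $2-2/k$ is then at most $1+o(1)$ times the gain from disjoint single clauses. The lower bounds concern the cost bounds of the framework and need no complexity assumption.
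\end{abstract}

\section{Introduction}

The $k$-SAT problem asks whether a CNF formula with $n$ variables and at most $k$ literals per clause has a satisfying assignment. Local search solves it deterministically with exponential base $2-2/k$. One can lower this base by selecting variable-disjoint groups of clauses, called blocks, and searching only the assignments that satisfy them.

Single clauses give the base $1.3303$ for $3$-SAT \cite{MTY13}, and chains give $1.32793$ \cite{Liu18}. Cui, Liu and Yu \cite{CLY26} joined chains into larger blocks, obtained $1.32736$, and improved Liu's bases for larger $k$. They suggest more complex clause structures as a source of further progress. We determine how much such structures can yield: exactly for the recurrence at every $k\ge4$, and to within $0.0004$ for $k=3$.

\subsection{Brief Review of Local Search and Its Limits}

Sch\"oning \cite{Sch99} obtained the base $2-2/k$ with a random walk. Dantsin et al.\ \cite{DGH02} replaced the random starting points by a covering code. Moser and Scheder \cite{MS11} completed the derandomization by searching a Hamming ball of radius $r$ in time essentially $(k-1)^r$. Hofmeister et al.\ \cite{HSSW02} used disjoint clauses to choose the starting points, and Makino, Tamaki and Yamamoto \cite{MTY13} derandomized their algorithm. The randomized PPSZ algorithm \cite{PPSZ05,Her14} is faster than all of these. For $3$-SAT its base is below $1.307032$; see \cite{JC26} for a recent refinement.

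Hard instances are known for PPSZ \cite{PST17}. For the block framework, the closest lower bound we know is due to Wu and Xu \cite[Section~2.5]{WX26}. They show by a volume argument that the particular blocks of \cite{CLY26} leave a covering cost of $2^{n-o(n)}$ when the clause width is logarithmic in $n$. We treat fixed widths and arbitrary blocks.

\subsection{The Framework of Cui, Liu and Yu}

The framework compares three subroutines. Derandomized local search (\dls) covers the solutions of the blocks by Hamming balls. Partial assignment (\pa) enumerates the solutions of the blocks together with some further variables, so that a $(k-1)$-CNF remains. Branching (\br) is a special case of \pa{} when $k\ge4$. When $k=3$ it is an adaptive procedure that runs first, until its cost reaches a threshold. The logarithmic costs of the three subroutines are called $H$, $S$ and $P$.

The exponent of the running-time bound is $\min\{S,H\}$ for $k\ge4$, and $\max\{P,\min\{S,H\}\}$ for $k=3$. The cost $S$ depends on the base $c$ of the $(k-1)$-SAT solver, so the framework gives a recurrence for the bases.

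\subsection{Our Contribution}

We keep these subroutines and their costs, and remove all restrictions on the shape of the blocks. A block may be any set of input clauses on at most $\delta n$ variables. The blocks may be chosen with unlimited computation, and separately for \dls{} and \pa. We prove lower bounds in this model. For $k\ge4$ we match them with blocks of bounded size that can be found in polynomial time.

\paragraph{Scope.}
The lower bounds apply to the costs $H$, $S$ and $P$ defined in Section~\ref{sec:prelim}. In particular, a ball of radius $r$ is charged $(k-1)^r$, and a residual formula on $n'$ variables is charged $c^{n'}$. Our formulas are easy to solve by other means. They show that progress beyond the stated bases needs a change to the subroutines or to the way they are charged.

\paragraph{Relation to subexponential algorithms.}
Recent manuscripts of OpenAI and Anthropic report deterministic $2^{o(n)}$-time algorithms for $k$-SAT; see \cite{KPSXZ26}. These would asymptotically supersede every algorithm in the framework, including ours. Our lower bounds are independent of them, and the purpose of our algorithm is to show that the lower bound is exact.

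\subsection{Our Concrete Results}

Throughout, logarithms are natural and
\[
d=k-1,\qquad q=q_k=2-\frac2k,\qquad p_k=1-\frac1q=\frac{k-2}{2k-2}.
\]
For $0<p\le1/2$ define
\begin{equation}\label{eq:gamma}
t_0=p^d,\qquad t_{j+1}=\left(\frac{p(1-t_j)}{1-pt_j}\right)^{d},\qquad
\gamma(p)=\frac{d-1}{d}\sum_{j\ge0}d^{-j}\log\frac1{1-pt_j}.
\end{equation}
Finally, put
\begin{equation}\label{eq:phi}
\Phi_k(c;a,b)=q\left(\frac cq\right)^{\frac{a}{a+d\log(2/c)-b}},\qquad
\Phi_k(c)=\Phi_k\bigl(c;\gamma(p_k),\gamma(1/2)\bigr).
\end{equation}
An \emph{instance} is the collection of blocks given to \dls, and a \emph{plan} specifies what \pa{} enumerates (Definitions~\ref{def:block} and~\ref{def:plan}).

\begin{theorem}[Optimal recurrence]\label{thm:main}
Let $k\ge4$ and $1\le c<q$, or let $k=3$ and $c=1$. Let $\eps>0$.
\begin{enumerate}
\item[(a)] For every $k$-CNF one can compute in polynomial time an instance and a plan, with blocks of size bounded in terms of $k$ and $\eps$, such that $\min\{S,H\}\le n(\log\Phi_k(c)+\eps)$.
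\item[(b)] There is $\delta>0$ such that for every large $n$ some unsatisfiable $k$-CNF has $\min\{S,H\}\ge n(\log\Phi_k(c)-\eps)$ for all instances and plans whose blocks have at most $\delta n$ variables.
\end{enumerate}
\end{theorem}

We have $\Phi_3(1)\approx1.32885$, so without \br{} no blocks reach even Liu's bound for $3$-SAT. The next theorem includes \br.

\begin{theorem}[Barrier for $3$-SAT]\label{thm:three}
Fix a truncation rule for \br{} that depends only on the type of the current chain. There is $\delta>0$ such that for every large $n$ some unsatisfiable $3$-CNF has the following properties.
\begin{enumerate}
\item[(a)] For some way of making the arbitrary choices in \br, its first path reaches $P>n\log1.327$ without deciding the formula, unless the threshold stops it earlier.
\item[(b)] All instances and plans whose blocks have at most $\delta n$ variables have $\min\{S,H\}>n\log1.327$.
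\end{enumerate}
Hence this run has $\max\{P,\min\{S,H\}\}>n\log1.327$ for every threshold.
\end{theorem}

The cost $H$ comes from one construction of covering codes. Slightly weaker bounds hold for all of them. Let $H^*$ be the logarithm of the least value of $\sum_i(k-1)^{r_i}$ over all covers of the search space of \dls{} by Hamming balls with arbitrary centers and radii $r_i$.

\begin{theorem}[Arbitrary covering codes]\label{thm:cover}
With $H^*$ in place of $H$, Theorem~\ref{thm:three} holds with $1.316$ in place of $1.327$, and Theorem~\ref{thm:main}(b) holds with $\Phi_k(c)$ replaced by
\[
\Phi_k^*(c)=\Phi_k\Bigl(c;\,-\tfrac12\log(1-p_k^{\,d}),\,\gamma(1/2)\Bigr).
\]
\end{theorem}

\begin{corollary}[Large $k$]\label{cor:asym}
Start from any $c_3\in[1,4/3)$ and define $c_k$ by $\Phi_k$, by $\Phi_k^*$, or by Liu's recurrence for single clauses. In all three cases
\[
c_k=2-\frac2k-\left(\frac2e+o(1)\right)\frac{1}{k^22^k}.
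\]
\end{corollary}

Table~\ref{tab:bases} lists the resulting bases.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & Liu & Cui--Liu--Yu & Best blocks & Best blocks and code & PPSZ (randomized)\\
\hline\hline
3 & 1.327924 & 1.327360 & $\mathbf{>1.327}$ & $>1.316$ & 1.307032\\ \hline
4 & 1.498570 & 1.498235 & $\mathbf{1.49812}$ & $>1.4969$ & 1.468984\\ \hline
5 & 1.599451 & 1.599345 & $\mathbf{1.59932}$ & $>1.5990$ & 1.569427\\ \hline
6 & 1.666455 & 1.666421 & $\mathbf{1.66641}$ & $>1.6663$ & 1.637874\\ \hline
\end{tabular}
\caption{Exponential bases. For $k\ge4$, the bold entries iterate $\Phi_k$ and are rounded to five decimals. They are the same for every $c_3\in[1.327,1.32793]$, so Liu's $3$-SAT algorithm suffices to attain them. The next column iterates $\Phi_k^*$ from $1.316$.}
\label{tab:bases}
\end{table}

\subsection{Our Main Technique}

The hard formulas contain a dense random core. Nearly all core variables must be assigned in order to shorten every core clause, yet every small part of the core is almost a forest. The question thus becomes how much a forest can gain per variable.

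For a monotone forest, the gains in \dls{} and in \pa{} are the same function evaluated at two biases. A convex potential shows that complete $d$-ary trees are asymptotically optimal at every bias. This gives the constant $\gamma(p)$. Complete trees also arise in a related extremal problem for independent sets in graphs, solved by Heuberger and Wagner \cite{HW08}.

The algorithm tries to grow complete trees inside an arbitrary formula. Negative literals only increase the gain of a tree. If the growth gets stuck twice, then \pa{} can skip a variable, and this saving pays for stopping early.

For $3$-SAT we thread chains through the core, so that \br{} has a long path on which nothing simplifies. The clauses that steer \br{} all pass through a few hub variables, so disjoint blocks can use only a few of them.

\section{Preliminaries}\label{sec:prelim}

We first define the weight of a block, and then the costs of the three subroutines.

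\subsection{Notations}

\paragraph{Formulas.}
A $k$-clause has $k$ literals on distinct variables. For a formula $B$, let $V(B)$ be its set of variables and $A(B)\subseteq\{0,1\}^{V(B)}$ its set of solutions. We write $B|\alpha$ for its restriction by a partial assignment $\alpha$.

\paragraph{Monotone Formulas.}
A formula is \emph{monotone} if it has no negative literal. Erasing all negation signs from $B$ gives the monotone formula $B^+$.

\paragraph{Forests.}
A formula is a \emph{forest} if its variable--clause incidence graph is acyclic, and a \emph{tree} if this graph is also connected. We root each tree at a variable. Each clause then has one parent variable, and its other variables are its children. We write $T_x$ for the subtree of $T$ below the variable $x$. A tree with $m$ $k$-clauses has $dm+1$ variables.

\subsection{Preliminaries for Blocks}

\begin{definition}[Block and instance]\label{def:block}
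A \emph{block} of $F$ is any set of clauses of $F$. An \emph{instance} is a collection of variable-disjoint blocks.
\end{definition}

\begin{definition}[Effective size and weight]
Let $0<p\le1/2$ and $\rho=1-2p$. For a formula $B$, let $K$ be the matrix $(\rho^{\dist(\alpha,\beta)})_{\alpha,\beta\in A(B)}$, where $\dist$ is Hamming distance and $0^0=1$. Put
\[
M_p(B)=\mathbf 1^{\mathsf T}K^{-1}\mathbf 1,\qquad
Z_p(B)=(1-p)^{|V(B)|}M_p(B),\qquad Q_p(B)=-\log Z_p(B).
\]
We call $Q_p(B)$ the \emph{weight} of $B$. If $B$ is unsatisfiable, then $Z_p(B)=0$.
\end{definition}

For $p=1/2$ we have $M_p(B)=|A(B)|$. For $p=p_k$ we have $\rho=1/(k-1)$, and $M_p(B)$ is the effective size of \cite{CLY26}. It is the reciprocal of the characteristic value whenever Liu's characteristic system is feasible, and the bases in \cite{Liu18,CLY26} are computed from it. In metric geometry it is known as magnitude \cite{Lei13}.

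We use the Hilbert-space view of magnitude, as in \cite{Mec13}. Take unit vectors $e_0,e_1\in\mathbb R^2$ with inner product $\rho$, and let $\mathbf u$ be the unit vector along $e_0+e_1$. Then $\langle \mathbf u,e_i\rangle^2=1-p$. The vectors $e_\alpha=\bigotimes_xe_{\alpha(x)}$ with $\alpha\in A(B)$ are linearly independent and have Gram matrix $K$. Let $W(B)$ be their span. Define the \emph{mass} of a subspace as the squared length of the projection of $\bigotimes_x\mathbf u$ onto it. The projection formula shows that $Z_p(B)$ is the mass of $W(B)$. Mass is additive on orthogonal sums and multiplicative on tensor products. In particular, unused variables do not affect $Z_p$.

Parts (b) and (d) below extend identities from the appendices of \cite{CLY26}.

\begin{lemma}[Rules for $Z=Z_p$]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] $Z$ is multiplicative on variable-disjoint formulas and does not increase when a clause is added. For a literal $l$, we have $Z(B\wedge l)=(1-p)Z(B|l=1)$. Hence $Q_p(B)\le Q_p(B|\alpha)+j\log2$ if $\alpha$ sets $j$ variables.
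\item[(b)] If the formulas $B_i\wedge l_i$ are variable-disjoint, then
\[
Z\Bigl(\bigwedge_iB_i\wedge\bigvee_il_i\Bigr)=\prod_iZ(B_i)-\prod_i\bigl(Z(B_i)-Z(B_i\wedge l_i)\bigr).
\]
\item[(c)] Let $B$ and $B'$ share no variable other than $x$. Suppose that $\bar x$ does not occur in $B$ and that the literal $x$ does not occur in $B'$. Write $Z(B|x=0)=a$, $Z(B|x=1)=a+b$, $Z(B'|x=1)=a'$ and $Z(B'|x=0)=a'+b'$. Then
\[
Z(B\wedge B')=aa'+(1-p)(ab'+a'b).
\]
\item[(d)] If $\bar l$ does not occur in $B$, then $Z(B)=(1-p)Z(B|l=1)+pZ(B|l=0)$. So for monotone $B$, $Z(B)$ is the probability that $B$ is satisfied when each variable is independently false with probability $p$.
\item[(e)] Every forest $T$ satisfies $Z(T)\le Z(T^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows directly from the description by masses. For (b), let $N_i$ be the orthogonal complement of $W(B_i\wedge l_i)$ in $W(B_i)$. The solutions of the combined formula span the orthogonal complement of $\bigotimes_iN_i$ in $\bigotimes_iW(B_i)$.

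For (c), write $W(B|x=1)=U\oplus D$ orthogonally with $U=W(B|x=0)$. Similarly write $W(B'|x=0)=U'\oplus D'$. Then
\[
W(B\wedge B')=(U\otimes U'\otimes\mathbb R^2)\oplus(D\otimes U'\otimes e_1)\oplus(U\otimes D'\otimes e_0),
\]
and the summands are orthogonal. Taking $B'$ empty gives (d).

For (e), a forest splits at any variable $x$ as in (c). By (d), making all occurrences of $x$ positive changes $Z$ to $(1-p)(a+b)(a'+b')+paa'$. This is an increase of $(1-p)bb'\ge0$. Apply this to each variable in turn.
\end{proof}

Harris's inequality \cite{Har60} states that increasing events are positively correlated under a product measure. With part (d) it gives
\begin{equation}\label{eq:harris}
Q_p(B\wedge B')\le Q_p(B)+Q_p(B')\qquad\text{for monotone }B,B'.
\end{equation}

\subsection{The Derandomized Local Search and Partial Assignment}

The search space of \dls{} consists of the assignments in $\{0,1\}^n$ that satisfy an instance $\mathcal I$. Its cost is
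\[
H=n\log q-\sum_{B\in\mathcal I}Q_{p_k}(B).
\]

\begin{lemma}[Running time of \dls{} \cite{Liu18,CLY26}]\label{lem:dls}
For blocks of bounded size, \dls{} decides $F$ in time $e^{H+o(n)}$.
\end{lemma}

Indeed, Liu's Lemmas~3.3 and~4.5 need only a distribution $\pi$ on $A(B)$ with $K\pi\ge\mathbf1/M_{p_k}(B)$, as noted in \cite[Appendix~A.4]{CLY26}. The distribution minimizing $\pi^{\mathsf T}K\pi$ has this property for every $k$. Optimality gives $K\pi\ge(\pi^{\mathsf T}K\pi)\mathbf1$, and Cauchy--Schwarz gives $\pi^{\mathsf T}K\pi\ge1/M_{p_k}(B)$.

\begin{definition}[Plan]\label{def:plan}
A \emph{plan} is an instance $\mathcal J$ together with a set of variables $X\supseteq V(\mathcal J)$ that meets every $k$-clause of $F$. Its cost is
\[
S=n\log c+|X|\log(2/c)-\sum_{B\in\mathcal J}Q_{1/2}(B).
\]
\end{definition}

The procedure \pa{} enumerates the assignments to $X$ that satisfy $\mathcal J$, and solves each residual $(k-1)$-CNF at cost $c^{n-|X|}$. The total is $e^S$. For $k=3$ we take $c=1$. The procedures $\pa_2$, $\pa_{(k-1)}$ and $\br_k$ of \cite{CLY26} all execute plans.

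\subsection{The Branching Algorithm for 3-SAT}\label{sec:br}

We need the following features of \br{} from \cite[Section~2]{CLY26}.

\paragraph{Simplification.}
At each node, \br{} tests every literal $l$ of every $2$-clause $D$ by setting $l=1$ and running unit propagation. It changes the formula only if some test turns no $3$-clause into a $2$-clause, or turns one into a $2$-clause that shares a literal with $D$.

\paragraph{Branching.}
\br{} takes an arbitrary literal set to $1$ at the parent node, and an arbitrary $3$-clause that this literal turns into a $2$-clause after propagation. It records that clause and branches on the solutions of the $2$-clause, in arbitrary order. A path ends when an empty clause appears or no $3$-clause remains. If the input has no $2$-clause, \br{} begins by branching on an arbitrary variable.

\paragraph{Cost.}
The recorded clauses split into variable-disjoint chains. A chain of $\ell$ clauses in which consecutive clauses share one variable, with opposite signs, is charged $3^\ell$. Depending on its type, that is, its sequence of overlaps, a chain may be \emph{truncated}. Then \br{} starts a new chain by branching on an arbitrary variable, at an extra charge of $2$. The cost $P$ is the logarithm of the largest product of charges along an explored path, and \br{} stops when $P$ reaches a threshold.

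\section{Warmup: A Rough Barrier}

In this section we reduce the lower bound to an inequality about monotone forests. Even a crude inequality leaves little room below the bases of \cite{CLY26}. The core comes from the following variant of Erd\H{o}s's construction \cite{Erd59}, proved in Appendix~\ref{app:core}.

\begin{lemma}[Core]\label{lem:core}
Fix $k\ge3$, $s\ge1$ and $0<\eps<1$. There is $\delta_0>0$ such that for every large $N$ some $k$-uniform hypergraph on disjoint \emph{cells} $U_1,\dots,U_N$ of size $s$ has these properties.
\begin{enumerate}
\item[(i)] Every set of at least $\eps sN$ vertices contains an edge.
\item[(ii)] Every edge meets $k$ distinct cells, no two of which are consecutive.
\item[(iii)] After each cell is contracted to a point, any family of edges meeting $j\le\delta_0N$ cells can be made acyclic by deleting at most $\eps j$ edges.
\end{enumerate}
\end{lemma}

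\begin{definition}[Padding]
Write $w_1\leftrightarrow w_2\leftrightarrow\dots\leftrightarrow w_t\leftrightarrow\bar w_1$ as a $2$-CNF. The \emph{padding} on the variables $h_0,w_1,\dots,w_t$ consists of $h_0\vee C$ and $\bar h_0\vee C$ for all clauses $C$ of this $2$-CNF.
\end{definition}

The padding is unsatisfiable, but every subformula that omits some $w_i$ is satisfiable.

\begin{lemma}[From forests to formulas]\label{lem:barrier}
Let $0<a,b\le1/2$. Suppose that every monotone forest $T$ of $k$-clauses on $v$ variables has $Q_{p_k}(T)\le av/d$ and $Q_{1/2}(T)\le bv/d$. Then Theorem~\ref{thm:main}(b) holds with $\Phi_k(c;a,b)$ in place of $\Phi_k(c)$.
\end{lemma}

\begin{proof}
Put $\Delta=d\log(2/c)-b$ and $y=\log(q/c)/(a+\Delta)$. Then
\begin{equation}\label{eq:balance}
\log\Phi_k(c;a,b)=\log q-ay=\log c+\Delta y.
\end{equation}
Since $b<d\log(1+1/d)=d\log(2/q)$, we have $\Delta>0$ and $0<dy<1$. Apply Lemma~\ref{lem:core} with $s=1$ and $N=\lfloor dyn\rfloor$, and turn each edge into a positive clause. Let $F$ be this core together with the padding on the other $n-N$ variables. Choose $\delta\le\eps$ so small that $\delta n\le\delta_0N$ and $\delta n<n-N-1$.

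Consider any instance whose blocks have at most $\delta n$ variables. At most one block contains $h_0$. It is satisfiable, so its weight is at most $\delta n\log2$ by Lemma~\ref{lem:rules}(a). Every other block lies in the core. If it has $v$ variables, then by (iii) it becomes a monotone forest after at most $\eps v$ variables are set to $1$. Its two weights are therefore at most $av/d+\eps v\log2$ and $bv/d+\eps v\log2$.

These blocks have at most $N$ variables in total. By (i), every plan has $|X|\ge(1-\eps)N$. Hence
\[
H\ge n\log q-aN/d-O(\eps n),\qquad S\ge n\log c+\Delta N/d-O(\eps n).
\]
Now use \eqref{eq:balance} and rescale $\eps$.
\end{proof}

By \eqref{eq:harris} we may take $a=-\log(1-p_k^k)$ and $b=-\log(1-2^{-k})$. For $c_3=1.32736$ this already shows that no blocks give a base below $1.49806$ for $4$-SAT.

\section{The Optimal Blocks}

We now find the best constants for Lemma~\ref{lem:barrier}. Fix $k\ge3$ and $0<p\le1/2$, and write $\gamma=\gamma(p)$ and $\kappa=dp^d\le1/2$. For $s\ge0$ put $t=p^de^{-s}$ and
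\[
g(s)=-\log(1-pt),\qquad f(s)=d\log\frac{1-pt}{1-t},\qquad
\Psi(s)=\sum_{j\ge0}d^{-j}g(f^j(s))-\frac{\gamma}{d-1},
\]
where $f^j$ is the $j$-th iterate. The numbers in \eqref{eq:gamma} are $t_j=p^de^{-f^j(0)}$. Consequently
\begin{equation}\label{eq:psi}
\Psi(0)=\gamma,\qquad \Psi(s)=g(s)+\frac{\Psi(f(s))-\gamma}{d},
\end{equation}
and
\begin{equation}\label{eq:range}
p^k/2\le\gamma\le-\log(1-p^k).
\end{equation}
The following estimates are proved in Appendix~\ref{app:potential}.

\begin{lemma}[Potential]\label{lem:potential}
We have $0\le f\le\kappa$ and $|f'|\le\kappa$. The function $\Psi$ decreases from $\gamma$ to $0$, and $0\le\Psi''(s)\le\frac32p^ke^{-s}$.
\end{lemma}

Let $T$ be a rooted monotone tree of $k$-clauses, with each variable false with probability $p$. Define $\sigma_x$ by
\[
\Pr[x=0\mid T_x\text{ is satisfied}]=pe^{-\sigma_x/d}.
\]
For a clause $C$, let $s_C$ be the mean of $\sigma_y$ over its $d$ children $y$. Put $\gap(C)=\frac1d\sum_y\Psi(\sigma_y)-\Psi(s_C)$. The gap is nonnegative because $\Psi$ is convex.

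\begin{lemma}[Weight of a tree]\label{lem:tree}
If $T$ has $v$ variables, then
\[
Q_p(T)\le\frac{\gamma v-\Psi(\sigma_{\mathrm{root}})}{d}-\sum_{C\in T}\gap(C)\le\frac{\gamma v}{d}.
\]
If every variable has at most one child clause, the first inequality is an equality. In that case $\sigma_x=0$ at a leaf, and $\sigma_x=f(s_C)$ when $x$ has the child clause $C$.
\end{lemma}

\begin{proof}
Given that the subtrees below the children of $C$ are satisfied, these children are all false with probability $p^de^{-s_C}$. Put $u_C=-\log(1-p^de^{-s_C})$, and let $u_x$ be the sum of $u_C$ over the child clauses of $x$. Let $w(u)=-\log(1-p+pe^{-u})$. Given the subtrees below them, the child clauses of $x$ are all satisfied with probability $e^{-w(u_x)}$. Therefore
\[
Q_p(T)=\sum_xw(u_x),\qquad \sigma_x=\sigma(u_x),\quad\text{where }\sigma(u)=d(u-w(u))\ge0.
\]

Define $\chi(u)=w(u)+(\Psi(\sigma(u))-\gamma)/d$. We have $w(u_C)=g(s_C)$ and $\sigma(u_C)=f(s_C)$. So \eqref{eq:psi} gives $\chi(0)=0$ and $\chi(u_C)=\Psi(s_C)$.

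We claim that $\chi$ is concave. Let $r=w'(u)=pe^{-\sigma(u)/d}\le p$. Then $r'=-r(1-r)$ and $\sigma'=d(1-r)$. By Lemma~\ref{lem:potential},
\[
\chi''=-r(1-r)\bigl(1-\Psi'(\sigma)\bigr)+d(1-r)^2\Psi''(\sigma)
\le r(1-r)\Bigl(-1+\tfrac32dp\,r^{d-1}\Bigr)\le0.
\]
Thus $\chi$ is subadditive, and $\chi(u_x)\le\sum_C\Psi(s_C)$, where $C$ ranges over the child clauses of $x$. Equality holds if there is at most one. Summing over $x$ gives
\[
Q_p(T)+\frac1d\sum_x\Psi(\sigma_x)-\frac{\gamma v}d\le\frac1d\sum_{x\ne\mathrm{root}}\Psi(\sigma_x)-\sum_{C\in T}\gap(C).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:tree} to each tree of a forest, with $p=p_k$ and with $p=1/2$. Then use Lemma~\ref{lem:barrier}.
\end{proof}

\section{An Algorithm That Meets the Barrier}

In this section we prove Theorem~\ref{thm:main}(a). Algorithm~\ref{alg:grow} works in rounds. Each round grows a tree in breadth-first order, up to a large constant number $L$ of clauses.

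\begin{algorithm}[ht]
\small
\caption{\textsf{GrowBlocks}}
\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE a $k$-CNF $F$ and an integer $L$
\ENSURE an instance $\mathcal I$ and a plan $(\mathcal J,X)$
\STATE $R\leftarrow$ the set of $k$-clauses of $F$;\quad $\mathcal I,\mathcal J,X\leftarrow\varnothing$
\WHILE{$R\ne\varnothing$}
 \STATE let $T$ be one clause of $R$, root it at a variable, and start a queue with its $d$ children
 \WHILE{$|T|<L$ and fewer than two variables of $T$ are stuck}
  \STATE remove the first variable $z$ from the queue
  \IF{some $C\in R$ has $V(C)\cap V(T)=\{z\}$}
   \STATE add $C$ to $T$ and append its $d$ children to the queue
  \ELSE
   \STATE declare $z$ stuck
  \ENDIF
 \ENDWHILE
 \IF{$|T|=L$}
  \STATE $B\leftarrow T$;\quad $X_B\leftarrow V(T)$ \hfill(\emph{full round})
 \ELSIF{some $E\in R$ meets $V(T)$ exactly in the two stuck variables $x,x'$}
  \STATE $B\leftarrow T\wedge E$;\quad $X_B\leftarrow V(B)\setminus\{x\}$ \hfill(\emph{closed round})
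 \ELSE
  \STATE $B\leftarrow T$;\quad $X_B\leftarrow V(T)\setminus\{x,x'\}$ \hfill(\emph{open round})
 \ENDIF
 \STATE $B'\leftarrow\{C\in T: V(C)\subseteq X_B\}$
 \STATE add $B$ to $\mathcal I$, add $B'$ to $\mathcal J$, and add $X_B$ to $X$
 \STATE delete from $R$ every clause that meets $X_B$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness]
Algorithm~\ref{alg:grow} runs in polynomial time and returns an instance and a plan whose blocks have at most $L$ clauses.
\end{lemma}

\begin{proof}
With $j\le1$ stuck variables, the queue has $(d-1)|T|+1-j\ge1$ entries, so the inner loop is well defined. A clause of $R$ that contains a stuck variable also contains another variable of $T$. Hence, in each kind of round, every clause of $R$ that meets $V(B)$ also meets $X_B$ and is deleted. So later blocks are disjoint from $B$. At the end every $k$-clause meets $X$.
\end{proof}

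\subsection{Auditing the Weights of the Blocks}

The grown trees lose only a small constant against Lemma~\ref{lem:tree}, whatever their size.

\begin{lemma}[Grown trees]\label{lem:grown}
If $T$ is the tree of a round and $0<p\le1/2$, then
\[
Q_p(T^+)\ge\gamma(p)|T|-\tfrac12\kappa^2p^k,\qquad\text{where }\kappa=dp^d.
\]
\end{lemma}

\begin{proof}
Every variable has at most one child clause, and $\Psi\le\gamma(p)$. By Lemma~\ref{lem:tree} it suffices to bound the sum of the gaps in $T^+$.

Call a variable \emph{extended} if it has a child clause. Let $z$ be the second stuck variable, or the head of the queue in a full round. Let $x$ be the first stuck variable, if there is one. In queue order, all variables before $z$ except $x$ are extended, and none from $z$ onward is extended. The descendants of a clause on a given level are consecutive in this order. So if $C$ is an ancestor of neither $x$ nor $z$, the subtrees below its children are isomorphic, and $\gap(C)=0$.

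For an ancestor $C$ of $x$, let $i\ge0$ be the number of levels from the children of $C$ down to $x$. For any other ancestor of $z$, define $i$ using $z$. Each value of $i$ occurs at most twice. The variables on the first $i$ levels below $C$ are all extended. Hence the values $\sigma_y$ of the children of $C$ lie in $f^i([0,\kappa])$, an interval of length at most $\kappa^{i+1}$. Their variance is at most $\kappa^{2i+2}/4$. Taylor's theorem and $\Psi''\le\frac32p^k$ give
\[
\sum_C\gap(C)\le2\sum_{i\ge0}\frac3{16}p^k\kappa^{2i+2}=\frac{3p^k\kappa^2}{8(1-\kappa^2)}\le\frac12\kappa^2p^k.\qedhere
\]
\end{proof}

\begin{lemma}[Closing clause]\label{lem:close}
In a closed round, $Q_p(T\wedge E)\ge Q_p(T^+)+p^k(1-p^{k-2})$.
\end{lemma}

\begin{proof}
Each of $x,x'$ occurs once in $T$. Let $T_{ij}$ be the forest obtained by giving their literals in $T$ the values $i$ and $j$. By Lemma~\ref{lem:rules}(d), with $Z=Z_p$,
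\begin{equation}\label{eq:expand}
Z(T)-p^kZ(T_{00})=(1-p)^2Z(T_{11})+p(1-p)\bigl(Z(T_{01})+Z(T_{10})\bigr)+(p^2-p^k)Z(T_{00}).
\end{equation}

For each literal $l$ of $E$, let $n_l\in\mathbb R^2$ be a unit vector orthogonal to the vector $e_i$ of the value that satisfies $l$. Then $\langle\mathbf u,n_l\rangle^2=p$. A solution of $T_{00}$ satisfies $T$ whatever the values on $V(E)$ are. So, on the variables of $T\wedge E$, the space $W(T_{00})\otimes\bigotimes_ln_l$ lies in $W(T)$. It is orthogonal to $W(T\wedge E)$ and has mass $p^kZ(T_{00})$. Thus $Z(T\wedge E)$ is at most the quantity in \eqref{eq:expand}.

All coefficients on the right of \eqref{eq:expand} are nonnegative. Lemma~\ref{lem:rules}(e) therefore gives $Z(T\wedge E)\le Z(T^+)-p^kZ(T_{00}^+)$. The formula $T_{00}^+$ is equivalent to $T^+$ together with one positive $(k-2)$-clause or two positive $(k-1)$-clauses. By \eqref{eq:harris} and $2p\le1$, we have $Z(T_{00}^+)\ge(1-p^{k-2})Z(T^+)$. The claim follows.
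\end{proof}

\subsection{Combination of the Two Costs}

From now on write
\[
\gamma=\gamma(p_k),\qquad\bar\gamma=\gamma(1/2),\qquad\Lambda=\log(2/c),\qquad\Delta=d\Lambda-\bar\gamma.
\]
A round lowers $H$ by $Q_{p_k}(B)$ and raises $S$ by $S_B=|X_B|\Lambda-Q_{1/2}(B')$. As in the weighted analysis of \cite{CLY26}, we compare these amounts block by block.

\begin{lemma}[Short rounds]\label{lem:margin}
In every open or closed round, $S_B/\Delta\le Q_{p_k}(B)/\gamma$.
\end{lemma}

\begin{proof}
Let $m=|B|$, $p=p_k$, $\kappa=dp^d$ and $\beta=-\log(1-2^{-k})$. Put
\[
\eta_1=p^{k-2}+p^k+\kappa^2,\qquad \eta_2=2\beta+d^2\,2^{-2d-k-1}.
\]

We first show that $Q_p(B)\ge\gamma(m-\eta_1)$. In an open round this follows from Lemmas~\ref{lem:rules}(e) and~\ref{lem:grown}, since $p^k\le2\gamma$ by \eqref{eq:range}. In a closed round, Lemmas~\ref{lem:grown} and~\ref{lem:close} give
\[
Q_p(B)\ge\gamma(m-1)+p^k(1-p^{k-2}-\kappa^2/2),
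\]
and \eqref{eq:range} gives $p^k\ge\gamma(1-p^k)$.

Next we show that $Q_{1/2}(B')\ge\bar\gamma m-\eta_2$. By Lemma~\ref{lem:rules}(e) and \eqref{eq:harris}, $Q_{1/2}(B')\ge Q_{1/2}(T^+)-\beta|T\setminus B'|$. In an open round, $|T|=m$ and $|T\setminus B'|\le2$. In a closed round, $|T|=m-1$ and $|T\setminus B'|=1$. Lemma~\ref{lem:grown} and $\bar\gamma\le\beta$ give the claim in both cases.

Both kinds of round have $|X_B|=dm-1$, so $S_B\le m\Delta-(\Lambda-\eta_2)$. Since $\Delta\le d\Lambda$, it remains to check that
\[
d\eta_1+\eta_2/\Lambda\le1.
\]
We have $\Lambda=\log2$ for $k=3$, and $\Lambda\ge\log(k/d)\ge1/k$ in general. This gives the following upper bounds.
\[
\begin{array}{c|cccc}
 &k=3&k=4&k=5&k\ge6\\ \hline
d\eta_1&0.57&0.41&0.27&0.52\\
\eta_2/\Lambda&0.41&0.47&0.29&0.29
\end{array}
\]
The last column uses $d\eta_1\le d(5\cdot2^{-k}+d^24^{-d})$ and $\eta_2/\Lambda\le3k2^{-k}$. Both bounds decrease in $k$.
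\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In a full round, Lemmas~\ref{lem:rules}(e) and~\ref{lem:grown} give $Q_{p_k}(B)\ge\gamma L-1$ and $S_B\le\Delta L+2$. There are at most $n/L$ full rounds. Write $\sum_BQ_{p_k}(B)=\gamma yn$. Together with Lemma~\ref{lem:margin} we obtain
\[
H/n=\log q-\gamma y,\qquad S/n\le\log c+\Delta y+O_k(1/L).
\]
The first expression decreases in $y$ and the second increases. By \eqref{eq:balance}, their minimum is at most $\log\Phi_k(c)+O_k(1/L)$. Take $L$ large.
\end{proof}

By Lemma~\ref{lem:dls}, a deterministic $(k-1)$-SAT algorithm with base $c<q$ thus gives a deterministic $k$-SAT algorithm with any base above $\Phi_k(c)$, for every $k\ge4$.

\section{The Barrier for 3-SAT}\label{sec:three}

In this section we prove Theorem~\ref{thm:three}. Note that $\log1.327<0.28293$.

\subsection{The Formula}

A \emph{strand} of length $\ell$ is the chain with clauses $\bar x_{i-1}\vee y_i\vee x_i$ for $1\le i\le\ell$. Its \emph{start} is $x_0$ and its \emph{end} is $x_\ell$. Let $L$ be the least length at which the given rule truncates a strand, or $10^4$ if it truncates none of length at most $10^4$. Fix a small $\eps>0$. The formula has five parts.

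\begin{enumerate}
\item \emph{Strands.} Take a list of variable-disjoint strands. It has $\lfloor0.0486n\rfloor$ \emph{outer} strands of length $1$, followed by $\lfloor0.418n/(2L+1)\rfloor$ \emph{inner} strands of length $L$. Let $h_1$ be the start of the first strand.
\item \emph{Core.} Apply Lemma~\ref{lem:core} with the variable sets of the inner strands as cells, in order. Turn each edge into a positive clause.
\item \emph{Links.} For each strand that is not last and whose type is not truncated, add $\bar h_1\vee\bar x\vee x'$. Here $x$ is its end and $x'$ is the start of the next strand.
\item \emph{Guards.} Take new variables $h_2,h_3,h_4$ and the clause $\bar h_2\vee h_3\vee h_4$. For each $z$ that is a $y$-variable or the end of a strand, take a new variable $v_z$ and the clauses $\bar z\vee h_2\vee v_z$ and $\bar v_z\vee h_3\vee h_4$.
\item \emph{Padding.} The parts above use at most $(5\cdot0.0486+\frac53\cdot0.418)n+3\le0.94n+3$ variables. Put the padding on the remaining ones.
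\end{enumerate}

The formula is unsatisfiable because of the padding. The all-true assignment satisfies the first four parts.

\subsection{The Cost of BR}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Let \br{} begin with $h_1=1$. Let it record the strand clauses in order, always trying $y_i=x_i=1$ first. At the end of an untruncated strand, the link sets the next start to $1$ by propagation. At the end of a truncated strand, let \br{} branch on the next start and try the value $1$ first.

We check that simplification never acts on this path. No variable is set to $0$, so no core clause is shortened. The only $2$-clauses are the following.
\begin{itemize}
\item The current clause $y_i\vee x_i$. Setting $y_i=1$ shortens its guard. Setting $x_i=1$ shortens the next clause of the strand or, at an end, a guard and possibly the first clause of the next strand.
\item Clauses $h_2\vee v_z$. Setting either literal to $1$ produces $h_3\vee h_4$.
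\item Links $\bar x\vee x'$ of unfinished strands. Setting $x'=1$ shortens the first clause of its strand. Setting $x=0$ shortens the last clause of its strand, unless that is the current clause. In that case it forces the last $y$-variable to $1$ and shortens its guard. Setting $x=0$ may also shorten core clauses, but by Lemma~\ref{lem:core}(ii) none of them contains $x'$.
\end{itemize}
So every test turns some $3$-clause into a $2$-clause, and no resulting clause shares a literal with the tested one.

No empty clause appears and the padding is untouched, so the path can continue through all strands. If the inner strands are truncated, each one except possibly the last is charged $2\cdot3^L>3^{L+1/2}$. Otherwise $L=10^4$. In both cases the path reaches
\[
P\ge(0.0486+0.20898)\,n\log3-O(1)>0.28297n.\qedhere
\]
\end{proof}

\subsection{The Weights of Signed Forests}

Blocks can combine strand clauses with core clauses, so we need bounds for forests with negative literals.

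\begin{lemma}[Weight for \dls]\label{lem:signed}
A forest $T$ of strand and core clauses on $v$ variables has $Q_{1/4}(T)\le0.0095v$.
\end{lemma}

\begin{proof}
Assume that $T$ is a rooted tree, and write $Z=Z_{1/4}$. Each clause has at most one negative literal, each variable has at most one negative occurrence, and the $y$-variables have none. Let $l_x$ be the literal of $x$ in its parent clause, with $l_x=x$ at the root. Put
\[
r_x=1-Z(T_x\wedge l_x)/Z(T_x)\in[0,1],
\]
and let $a_C$ be the product of these numbers over the two children of $C$.

Fix $x$. Let $1-\alpha$ be the product of $1-a_C$ over the child clauses that contain $x$ positively. Let $\beta=a_C$ if a child clause $C$ contains $\bar x$, and $\beta=0$ otherwise. Put $R(a)=(1+2a)/(4-a)$. By Lemma~\ref{lem:rules}(b) and (c), $Z(T_x)$ equals the product of $Z(T_{x'})$ over the grandchildren $x'$ of $x$, times
\[
z_x=1-\frac\alpha4-\frac\beta4-\frac{\alpha\beta}2=\Bigl(1-\frac\beta4\Bigr)\bigl(1-R(\beta)\alpha\bigr).
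\]
If $l_x=x$, then $r_x=1-\frac34(1-\beta)/z_x\le R(\beta)$. If $l_x=\bar x$, then $\beta=0$ and $r_x=R(\alpha)$.

By induction from the leaves, $R(\beta)\le0.292$ at every variable. Indeed, a child clause containing $\bar x$ has two positive children, and one of them is a $y$-variable, for which $r\le R(0)=1/4$. So $\beta\le0.073$, and $R(0.073)<0.292$. Every clause has a positive child. Hence it has a child with $r\le0.292$, and $a_C\le0.292$.

Let $\xi=0.152$ and
\[
\varphi(a)=-\log(1-a/4)+\xi\bigl(R(a)^2-1/16\bigr),\qquad\psi(a)=0.293a+0.11a^2.
\]
For $0\le a\le0.3$ we have $-\log(1-a/4)\le a/4+0.04a^2$. Since $R(a)-\frac14=\frac{9a}{4(4-a)}$, we also have $R(a)^2-\frac1{16}\le\frac9{32}a+0.45a^2$. Thus $\varphi(a)\le\psi(a)$ in this range. Likewise $-\log(1-0.292a)\le\psi(a)$. We claim that
\begin{equation}\label{eq:local}
-\log z_x+\xi(r_x^2-1/16)\le\sum_{C\text{ child of }x}\psi(a_C).
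\end{equation}

If $l_x=x$, the left side is at most $\varphi(\beta)-\log(1-0.292\alpha)$. Moreover $1-0.292\alpha\ge\prod_C(1-0.292a_C)$ over the positive child clauses, by induction on their number. This gives \eqref{eq:local}.

If $l_x=\bar x$, the left side is $\varphi(\alpha)$. The derivative of $u\mapsto\varphi(1-e^{-u})$ is $\theta+6\xi\theta(1-\theta)(1-3\theta)$, where $\theta=1/(1+3e^u)$. This expression increases in $\theta\in[0,1/4]$, so the function is concave. It vanishes at $0$ and is therefore subadditive. Hence $\varphi(\alpha)\le\sum_C\varphi(a_C)$, which again gives \eqref{eq:local}.

Finally, $\psi(rr')\le\xi(r^2+r'^2)$ whenever $r'\le0.292$. This holds because $0.11r'^2\le0.0094$ and $0.293^2<4(\xi-0.0094)\xi$. Summing \eqref{eq:local} over $x$ now gives $Q_{1/4}(T)+\xi r_{\mathrm{root}}^2\le\xi v/16=0.0095v$.
\end{proof}

For a rooted forest and an assignment, let $[C]\in\{0,1\}^k$ list the values of the literals of $C$, with the parent first. The next lemma is the usual variational bound for a partition function on a tree.

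\begin{lemma}[Entropy bound]\label{lem:entropy}
Let $\nu$ be a distribution on $\{0,1\}^3$ with uniform marginals. Let $\omega\ge0$ be positive on its support, and put $D=\sum\nu\log(8\nu/\omega)$. For a rooted forest of $m$ $3$-clauses and a uniform assignment, $\mathbb E\prod_C\omega([C])\ge e^{-Dm}$. In particular, a forest $T$ of $3$-clauses on $v$ variables has $Q_{1/2}(T)\le0.0964v$.
\end{lemma}

\begin{proof}
Generating the variables from the roots downward shows that $\prod_C8\nu([C])$ is a probability density with respect to the uniform distribution. Under this density each $[C]$ has law $\nu$. Jensen's inequality gives the first claim.

For the second, let $\omega$ be the indicator of the nonzero words. Let $\nu$ be $1/5$ on the three words of weight one and $1/10$ on the other four nonzero words. Then $D=\frac35\log\frac85+\frac25\log\frac45<0.1928$, and $m\le v/2$.
\end{proof}

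\subsection{The Costs of DLS and PA}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
Choose $\delta\le\eps$ so small that every block is satisfiable and Lemma~\ref{lem:core}(iii) applies to it. Every link, guard and padding clause contains one of the \emph{hubs} $h_0,h_1,h_2,h_3$. At most four blocks of an instance contain a hub, and their total weight is $O(\eps n)$.

The other blocks consist of strand and core clauses. We may split off each outer strand as a separate block without changing the costs. What remains of a block lies on some number $v$ of inner variables. Strands are acyclic, so any cycle in it gives a cycle of core clauses after the cells are contracted. By (iii), deleting at most $\eps v$ core clauses leaves a forest.

Satisfy each of these clauses by setting one of its variables to $1$. If that variable occurs negatively in a strand clause, also set the $y$-variable of that clause to $1$. This sets at most $2\eps v$ variables and leaves a subformula of the forest. So the bounds of Lemmas~\ref{lem:signed} and~\ref{lem:entropy} hold for the block up to $O(\eps v)$.

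An outer strand has $Q_{1/4}=\log(64/63)$. For small $\eps$ we get
\[
H\ge\Bigl(\log\frac43-0.0486\log\frac{64}{63}-0.418\cdot0.0095-O(\eps)\Bigr)n>0.28294n.
\]
In a plan, $X$ contains all but an $\eps$-fraction of the inner variables, by (i). It also meets every outer strand. Such a strand contributes at least $\log2$ to $S$, and it contributes $\log7$ if it is a block. Therefore
\[
S\ge\bigl(0.0486\log2+0.418(\log2-0.0964)-O(\eps)\bigr)n>0.2831n.\qedhere
\]
\end{proof}

\section{Generalize to Arbitrary Covering Codes}

The effective size is only an upper bound on the covering cost. We now bound that cost from below. Fix $p=p_k$, so that $\rho=1/(k-1)$.

Call a nonnegative measure $\mu$ on $A(B)$ \emph{admissible} if $\sum_\alpha\mu(\alpha)\rho^{\dist(\alpha,z)}\le1$ for every $z$ in the cube. Let $Y(B)$ be the largest total of an admissible measure, divided by $q^{|V(B)|}$.

A product of admissible measures is admissible. On one variable, a unit point mass and the uniform measure of total $q$ are admissible. Hence $Y(B)\ge(1-p)Y(B|l=1)$ for every literal $l$. An admissible measure gives at most $(k-1)^r$ to a ball of radius $r$, so
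\begin{equation}\label{eq:hstar}
H^*\ge n\log q+\sum_{B\in\mathcal I}\log Y(B).
\end{equation}
The same lower bound applies to the cost defined by the max--min characteristic value $\lambda$ of \cite[Appendix~A.4]{CLY26}, because $\lambda\,\mu(A(B))\le\mu^{\mathsf T}K\pi\le1$ for an optimal $\pi$.

\begin{lemma}[Covering a forest]\label{lem:cover}
Let $T$ be a forest of $m$ $k$-clauses. If $T$ is monotone, then $Y(T)\ge(1-p^d)^{m/2}$. If $k=3$, then $Y(T)\ge e^{-0.0481m}$ for arbitrary signs.
\end{lemma}

\begin{proof}
Root the forest. Put $\zeta(0)=1$, $\zeta(1)=-\rho$ and
\[
\omega(b_0,\dots,b_d)=1-(1-b_0)\prod_{i=1}^d\zeta(b_i).
\]
This function is nonnegative and vanishes at the all-zero word. We claim that the measure $\mu=(1+\rho)^{-|V(T)|}\prod_C\omega([C])$ is admissible.

With no factors, the sum in the definition equals $1$ for every $z$. Insert the factors from the roots downward. When $C$ is inserted, the current measure does not depend on the children of $C$. The amount subtracted from the sum is then a nonnegative number times one factor for each child. Each such factor is $1-\rho^2$ or $\rho-\rho=0$. So the sum never increases, and
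\[
Y(T)\ge\mathbb E\prod_C\omega([C]).
\]

For $k=3$, apply Lemma~\ref{lem:entropy} with the following $\nu$. The bit $b_0$ is uniform. If $b_0=0$, then $b_1b_2$ is $01,10,11$ with probabilities $\frac5{12},\frac5{12},\frac16$. If $b_0=1$, then $b_1,b_2$ are independently $1$ with probability $\frac5{12}$. The marginals are uniform, and
\[
D=\tfrac5{12}\log\tfrac{10}9+\tfrac1{12}\log\tfrac89+\tfrac5{12}\log\tfrac56+\tfrac7{12}\log\tfrac76<0.0481.
\]

Now let $T$ be monotone. If a variable has $j$ child clauses with $(1-p^d)^j<\rho$, set it to $1$. This removes at least $j$ clauses and costs a factor $1-p=(1+\rho)/2\ge\sqrt\rho>(1-p^d)^{j/2}$. So we may assume that there is no such variable.

Let $\theta_x$ be the expectation of $\prod_{C\in T_x}\omega([C])$ given $x=0$, divided by its expectation given $x=1$. Then
\[
\theta_x=\prod_{C\text{ child of }x}\Bigl(1-\prod_{y\text{ child of }C}\frac{\theta_y-\rho}{\theta_y+1}\Bigr),\qquad
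\mathbb E\prod_C\omega([C])=\prod_x\frac{1+\theta_x}2.
\]
If $\theta_y\in[\rho,1]$, the inner fraction lies in $[0,p]$. By induction, a variable with $j$ child clauses has $\rho\le(1-p^d)^j\le\theta_x\le1$. Since $(1+\theta_x)/2\ge\sqrt{\theta_x}$, the product is at least $(1-p^d)^{m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Repeat the proofs of Lemma~\ref{lem:barrier} and Theorem~\ref{thm:three}(b) with $-\log Y$ in place of $Q_{p_k}$. They use only the cost of setting a variable, the bound \eqref{eq:hstar}, and a bound for forests, which Lemma~\ref{lem:cover} now provides. In the first proof we may take $a=-\frac12\log(1-p^d)$. In the second, the forests have at most $(0.0486+0.209)n$ clauses in total, so
\[
H^*\ge\bigl(\log\tfrac43-0.0481\cdot0.2576-O(\eps)\bigr)n>0.2752n>n\log1.316.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
All three recurrences have the form
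\[
\log(q_k/c_k)=\frac{a}{a+\Delta}\log(q_k/c_{k-1}).
\]
In Liu's recurrence \cite[Theorem~5.2]{Liu18}, $a=-\log(1-p_k^k)$ and $\Delta=k\log(2/c_{k-1})+\log(1-2^{-k})$. In each case $a\sim2^{-k}/e$; for $\gamma(p_k)$ this follows from $p^de^{-\kappa}\le t_j\le p^d$. Also $\Delta$ is bounded away from $0$, so $\log(q_k/c_k)=O(2^{-k})$. It follows that $\Delta\to1$ and $\log(q_k/c_{k-1})\sim\log(q_k/q_{k-1})\sim k^{-2}$. Substituting these estimates, with $q_k\to2$, proves the claim.
\end{proof}

We have not determined the exact limit for $3$-SAT with \br, nor whether $\Phi_k$ remains optimal for arbitrary covering codes.

\appendix

\section{Estimates for the Potential}\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Recall that $t=p^de^{-s}\le p^2\le1/4$, and put $\ell=f/d$. Differentiation gives
\[
g'=-\frac{pt}{1-pt},\qquad g''=\frac{pt}{(1-pt)^2},
\]
\[
\ell'=-\frac{(1-p)t}{(1-t)(1-pt)},\qquad \ell''=\frac{t}{(1-t)^2}-\frac{pt}{(1-pt)^2}.
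\]
We have $pt\le1/8$ and $(1-t)(1-pt)\ge1-\frac32p^2\ge1-p$. Hence
\[
pt\le-g'\le\tfrac87pt,\qquad pt\le g''\le\tfrac{64}{49}pt,\qquad 0\le-\ell'\le t,\qquad0\le\ell''\le2t.
\]
Since $\ell(\infty)=0$, also $0\le\ell\le t$. This proves the claims about $f$.

The map $f$ is a contraction with bounded second derivative. So the first two derivatives of its iterates are uniformly bounded. The series for $\Psi$ may therefore be differentiated twice, and $\Psi'$ and $\Psi''$ are bounded. From \eqref{eq:psi},
\[
\Psi'=g'+\ell'\,\Psi'(f),\qquad\Psi''=g''+\ell''\,\Psi'(f)+d\,\ell'^2\,\Psi''(f).
\]

The first equation gives $\sup|\Psi'|\le\frac87p^k+\frac14\sup|\Psi'|$, so $\sup|\Psi'|\le\frac{32}{21}p^k<p/2$. Substituting back gives $\Psi'\le-pt+pt/2<0$. Letting $s\to\infty$ in \eqref{eq:psi} gives $\Psi(\infty)=0$.

In the second equation, the sum of the first two terms now lies in $[0,\frac{64}{49}pt]$, and $d\ell'^2\le dt^2\le1/8$. Thus $\inf\Psi''\ge\min\{0,\frac18\inf\Psi''\}$, which forces $\Psi''\ge0$. Likewise $\sup\Psi''\le\frac87\cdot\frac{64}{49}p^k<\frac32p^k$. Substituting once more,
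\[
\Psi''(s)\le pt\Bigl(\frac{64}{49}+\frac32\,d\,t\,p^d\Bigr)\le pt\Bigl(\frac{64}{49}+\frac3{16}\Bigr)<\frac32pt.\qedhere
\]
\end{proof}

\section{Construction of the Core}\label{app:core}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Include each $k$-set of vertices independently with probability $DN^{-d}$, for a constant $D$. A fixed set of $\lceil\eps sN/2\rceil$ vertices contains no edge with probability $e^{-\Omega(DN)}$. There are at most $2^{sN}$ such sets. For large $D$, with probability $1-o(1)$ each of them contains an edge.

Consider configurations of $j$ cells and $i\le j$ edges inside their union. Their expected number is at most
\[
\binom Nj\frac{\bigl((sj)^kDN^{-d}\bigr)^i}{i!}\le C^j\Bigl(\frac jN\Bigr)^{di-j}
\]
for a constant $C$, where we used $j^i/i!\le e^j$. Take $i=\lceil(1+\eps/2)j/d\rceil$ and sum over $3\le j\le\delta_0N$. For small $\delta_0$ the sum is $o(1)$. So with probability $1-o(1)$, any $j$ cells in this range contain fewer than $(1+\eps/2)j/d$ edges.

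For $j\le2/\eps$ and $i=\lceil j/d\rceil$, the expected number of configurations is $O(1)$. The expected number of edges violating (ii) is also $O(1)$. With probability $1-o(1)$, deleting $o(N)$ edges removes all of these. Each deletion increases the independence number by at most one, so (i) and (ii) hold.

For (iii), consider a connected family of $i$ edges on $j$ contracted cells. Its incidence graph has cycle rank $di-j+1$. If $j\le2/\eps$, then $di<j$ and the family is acyclic. Otherwise the cycle rank is less than $\eps j/2+1\le\eps j$. Deleting a hyperedge that lies on a cycle lowers the cycle rank by at least one. Summing over the components proves (iii).
\end{proof}

\end{document}
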